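# Recovering Causal Structure from Probability and Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Markov Condition constrains an agent's probabilities, and Vassend's value Causal Markov Condition (v-CMC) constrains her utilities. This paper asks how much of her causal graph the two reveal together, and at what cost. Assuming faithfulness, we show that they determine the graph up to two operations: reordering interchangeable variables ("twins") and reversing certain chain-like modules. We count the remaining graphs in closed form and show that almost every DAG is determined exactly. We then give an algorithm that recovers the equivalence class with $O(n^{t+6})$ independence queries, where $n$ is the number of variables and $t$ is the size of the largest set of twins. The exponent is optimal up to an additive constant. In particular, every DAG without twins can be learned in polynomial time, although for some of these DAGs probability alone and value alone each require exponentially many queries.

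## 1 Introduction

Probabilistic independencies underdetermine causal structure. Suppose an agent's probabilities show that insomnia screens off stress from fatigue. She may believe that stress causes insomnia, which causes fatigue. She may believe that the chain runs the other way. Or she may believe that insomnia causes both.

Vassend (2026) argues that causal beliefs should also constrain value. According to the v-CMC, the children of a variable screen off its value from its non-ancestors. That paper starts from a known graph and derives constraints on utility. But if an agent obeys those constraints, her utilities are also evidence about her graph. In our example, a chain requires insomnia to screen off the other two variables in the value sense, and a common cause does not. Thus probability detects common effects, while value detects common causes.

We determine what the two kinds of evidence yield in combination. We (i) describe and count the DAGs that remain indistinguishable; (ii) give an algorithm that finds them, at a cost exponential only in the size of the largest set of interchangeable variables; and (iii) prove lower bounds showing that this dependence is necessary and that neither kind of evidence achieves it alone.

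### 1.1 Related work

Verma and Pearl (1990), Chickering (1995), and Andersson et al. (1997) describe the DAGs that share their probabilistic independencies. Our first theorem is a counterpart of Chickering's characterization by edge reversals. It draws on Gallai's (1967) idea that edges which force one another's orientations span modules, and on the theory of proper interval orderings (Roberts, 1971; Deng et al., 1996). Schenone (2018) and Halpern and Piermont (2024) also recover an agent's causal beliefs, but from preferences involving interventions.

The closest algorithmic work uses probabilistic queries only. Franquesa Monés et al. (2026) learn a Markov equivalence class with $n^{O(s)}$ queries, where $s$ is the size of the largest undirected clique in its essential graph, and show that $2^{\Omega(s)}$ are necessary. Our parameter satisfies $t\le s$, and there are DAGs with $t=1$ and $s>n/2$.

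We borrow several ingredients:

- inferring non-ancestry from induced dependence (see Claassen and Heskes, 2011);
- learning ordered partitions (Shiragur et al., 2024);
- removing nodes by means of Markov boundaries (Mokhtarian et al., 2021);
- selecting a sparsest order (Raskutti and Uhler, 2018);
- hiding a missing edge in a clique to obtain a lower bound (Zhang et al., 2024).

The new algorithmic step is the *walk* of Section 4, which uses both kinds of independence to pass through large cliques without searching through all their subsets.

## 2 Setup, notation, and basic assumptions

Let $G=(V,E)$ be a DAG on $n$ observed variables, each with finitely many, and at least two, values. Let $P$ be a probability distribution and $u$ a value function defined on all subsets of $V$. As in Brafman and Engel (2010) and Vassend (2026), conditional value is $u(x\mid y)=u(x,y)-u(y)$. The set $X$ is *value independent* of $Y$ given $Z$ if $u(x\mid y,z)=u(x\mid z)$ for all realizations.

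Write $\perp_d$ for $d$-separation in $G$ and $\perp_v$ for $v$-separation. The latter is $d$-separation in the graph $G^{\mathrm{Rev}}$ obtained by reversing every edge. The global v-CMC says that $v$-separation implies value independence. The *dual* of a statement is its application to $G^{\mathrm{Rev}}$.

**Definition 1 (Faithful pair).** The pair $(P,u)$ is *faithful* to $G$ if the independencies of $P$ are exactly the $d$-separations of $G$, and those of $u$ are exactly the $v$-separations.

We assume faithfulness throughout. It holds for almost every $P$ that factorizes over $G$ (Meek, 1995). It also holds for almost every $u$ that obeys the global v-CMC. Indeed, these functions form a vector space, and by the completeness of $v$-separation (Vassend, 2026), each additional independence defines a proper subspace.

**Definition 2 (Joint equivalence).** DAGs $G$ and $H$ are *jointly equivalent*, written $G\approx H$, if they have the same $d$-separations and the same $v$-separations.

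A pair faithful to $G$ is therefore faithful to $H$ exactly when $G\approx H$. A path $a-c-b$ with $a,b$ nonadjacent is *unshielded*. It is a *collider* if $a\to c\leftarrow b$, a *fork* if $a\leftarrow c\to b$, and a *chain* otherwise. We use three standard results.

**A.** Two DAGs have the same $d$-separations iff they have the same skeleton and unshielded colliders (Verma and Pearl, 1990). Hence $G\approx H$ iff they have the same skeleton, unshielded colliders, and unshielded forks.

**B.** Call an edge *reversible* if it points the other way in some DAG with the same $d$-separations. An edge whose endpoints are joined by a path of reversible edges is reversible. This follows from the fact that essential graphs are chain graphs (Andersson et al., 1997).

**C.** The *moral graph* of a DAG makes each set $\{w\}\cup\mathrm{Pa}(w)$ a clique. We have $X\perp_dY\mid Z$ iff $Z$ separates $X$ from $Y$ in the moral graph of the subgraph induced by $X\cup Y\cup Z$ and its ancestors (Lauritzen et al., 1990).

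A *query* specifies disjoint sets $X,Y,Z$ and one of the two kinds of independence, and receives a correct answer. Our algorithm needs only singleton $X$ and $Y$. With at most $n$ queries it can compute

$$N_d(x,S)=\{x\}\cup\{z\in S\setminus\{x\}:\ x\not\perp_d z\mid S\setminus\{x,z\}\},$$

or the analogous set $N_v(x,S)$.

A set is *parent-closed* if it contains the parents of its members, and *child-closed* if it contains their children. Put $F(w)=\{w\}\cup\mathrm{Ch}(w)$. Result C and its dual give:

**(N1)** If $S\cup\{x\}$ is parent-closed, $N_d(x,S)$ is the union of those sets $\{w\}\cup\mathrm{Pa}(w)$, with $w\in S\cup\{x\}$, that contain $x$. If also $x$ has no child in $S$, it equals $\{x\}\cup\mathrm{Pa}(x)$.

**(N2)** If $S\cup\{x\}$ is child-closed, $N_v(x,S)$ is the union of those sets $F(w)$, with $w\in S\cup\{x\}$, that contain $x$. If also $x$ has no parent in $S$, it equals $F(x)$.

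## 3 Statement and explanation of the identification theorem

**Definition 3 (Modules, strands, and twins).** A nonempty set $M\subseteq V$ is a *module* if each node outside it is a parent of all its members, a child of all of them, or adjacent to none. A module is a *strand* if $G[M]$ is connected and has no unshielded collider or fork. It is a *twin set* if $G[M]$ is complete. We write $t(G)$ for the size of the largest twin set.

Singletons are twin sets, and twin sets are strands. A directed path is a strand of itself, as is a process in which each state is caused by the previous $k$ states. Inside a larger graph, however, such a process ceases to be a strand as soon as some outside variable is a direct cause or effect of only part of it.

**Theorem 1 (Identification).** *Let $G$ be a DAG.*

1. *The maximal strands partition $V$, and the maximal twin sets form a refinement of this partition.*
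2. *$H\approx G$ iff $H$ can be obtained from $G$ by reversing all edges within some of the maximal strands and reordering the nodes within maximal twin sets.*
3. *If the maximal twin sets have sizes $t_1,\dots,t_q$, and exactly $r$ maximal strands are not complete, then the number of DAGs jointly equivalent to $G$ is*
$$2^r\,t_1!\cdots t_q!.$$

*In particular, a faithful pair determines $G$ exactly iff every strand is a singleton.*

*Proof sketch (complete proof in Appendix A).* Consider a connected component of the edges on which $G$ and $H$ disagree. An outside node that treated two of its members differently would create a cycle or change an unshielded path. So the component is a module. It can contain neither an unshielded collider, which probability would fix, nor an unshielded fork, which value would fix. It remains to count the orientations of a strand. ∎

Consider the antibiotic example of Vassend (2026), with edges

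$$D\to A,\quad A\to S,E,\quad I\to S,\quad R\to E,\quad S,E\to T,\quad S,E,T\to W.$$

Its probabilistic independencies leave four DAGs, since $D\to A$ and $T\to W$ can each be reversed. Value fixes the first edge, because $\{D,A\}$ is not a module. Only the order of the twins $T$ and $W$ remains open.

## 4 Learning the graph from both kinds of independence

One could learn the two equivalence classes separately and intersect them. Section 5 shows that this can take exponentially many queries. Interleaving the two kinds of query does much better.

**Theorem 2 (Learning).** *There is a deterministic algorithm that, for every DAG $G$, returns a DAG $H\approx G$ after $O(n^{t(G)+6})$ queries. Its running time is $n^{t(G)+O(1)}$, and it does not need to know $t(G)$.*

The algorithm maintains an ordered partition of $V$ in which every edge between blocks points forward. For a block $B$, write $A$ for the union of the earlier blocks and $C$ for the union of the later ones. The algorithm also maintains a search budget $\tau$. It has three components.

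### 4.1 Probes

Whenever $a\perp_db\mid Z$, define the *opening set*

$$O_d(a,b\mid Z)=\{w\notin Z\cup\{a,b\}:\ a\not\perp_db\mid Z\cup\{w\}\},$$

and define $O_v$ in the same way. Every $O_d$ is child-closed and every $O_v$ is parent-closed (Lemma 2). An opening set that contains some but not all of a block therefore *splits* it into two blocks whose order we know.

To *probe* a set $S$ is to compute every $O_d(a,b\mid Z)$ with $Z\cup\{a,b\}=S$, and every $O_v(a,b\mid Z)$ with $Z\cup\{a,b\}=V\setminus S$. This takes $O(n^3)$ queries.

### 4.2 Walks

The difficulty is to find a useful set to probe. A *walk* proposes such sets by listing the nodes of $B$ from a chosen starting node.

Suppose the nodes listed so far form the set $I$ and the last of them is $\ell$. Put $S=A\cup I$ and $R=V\setminus S$, and compute

$$\Gamma=B\cap R\cap N_v(\ell,R),\qquad \Phi=\bigcap_{x\in\Gamma}N_v(x,R),\qquad \Pi=S\cap\bigcap_{x\in\Gamma}N_d(x,S).$$

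Informally, $\Gamma$ contains the next node, $\Phi$ consists of that node and its children, and $\Pi$ consists of its parents.

Call $W\subseteq B\cap R$ a *screen* if $|W|\le\tau$ and

$$z\perp_dx\mid(S\setminus\{z\})\cup W\quad\text{for some } z\in\Pi,\ x\in\Phi\setminus W.$$

A *candidate* is a node $x\in\Gamma$ that satisfies $N_v(x,R)=\Phi$ and belongs to every screen. The walk appends a candidate if there is one, and otherwise any unlisted node of $B$. Ties are broken by a fixed rule.

### 4.3 Stopping and selecting an order

Nodes of $B$ *look alike* if they have the same set $N_d(\cdot,A\cup B)$ and the same set $N_v(\cdot,B\cup C)$. The *cost* of an ordering of $B$ is

$$\sum_{x\in B}\bigl(|N_d(x,\mathrm{pred}(x))|+|N_v(x,\mathrm{succ}(x))|-2\bigr).$$

Here $\mathrm{pred}(x)$ consists of $A$ and the earlier nodes of $B$, while $\mathrm{succ}(x)$ consists of $C$ and the later ones.

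> **Algorithm 1: Joint discovery**
>
> 1. Begin with the single block $V$ and $\tau=1$.
> 2. Replace each block $B$ by the connected components, in any order, of the graph on $B$ that joins $a,b$ when $a\not\perp_db\mid A$.
> 3. For each block $B$, compute the walk from each of its nodes. Probe all sets $A\cup\{a,b\}$ with $a,b\in B$. Also probe all sets $A\cup I\cup W$, where $I$ is a possibly empty initial segment of a walk, $W\subseteq B$, and $|W|\le\tau$. If an opening set splits $B$, make the split and return to step 2.
> 4. If more than $\tau$ nodes of some block all look alike, increase $\tau$ by one and return to step 3.
> 5. Order each block by a walk of least cost. Output the DAG in which the parents of $x$ are $N_d(x,\mathrm{pred}(x))\setminus\{x\}$.

*Proof sketch for Theorem 2 (complete proof in Appendix B).* Splits are always correct, so a walk from the wrong starting node only wastes queries. A walk from the right node follows the causal order, up to twins, for as long as the graph remains chain-like. If it remains so throughout the block, the walk finds a correct order. Otherwise the walk comes within one twin set of a probe that splits the block. ∎

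## 5 Lower bounds

The following bounds apply to deterministic algorithms that are correct on every DAG, even if they query sets of variables.

**Theorem 3 (Lower bounds).**

1. *For $t\ge1$ and even $n\ge2t+2$, every algorithm that learns the joint equivalence class makes at least $\binom nt$ queries on some $n$-node DAG with $t(G)=t$.*
2. *On every DAG with $t(G)=t\ge2$, it makes at least $\binom t2 2^{t-2}$ queries.*
3. *Let $k\ge2$ and $n=2k+1$, and let $G$ have the edges $i\to j$ for $0<j-i\le k$ on $\{1,\dots,n\}$. Then $t(G)=1$. Yet every algorithm that learns even the skeleton from only one kind of query makes at least $2^{k-1}$ queries on $G$.*

The proof is in Appendix C. By part 1, the exponent in Theorem 2 is optimal up to an additive constant. On the graphs of part 3, either kind of query alone costs $2^{\Omega(n)}$, whereas the two together cost $O(n^7)$.

## 6 Implications and applications

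### 6.1 Exact identification is typical

The proportion of labeled DAGs determined by their probabilistic independencies tends to about $7.3\%$ (Steinsky, 2004). With value, it tends to one.

**Corollary 1.** *A faithful pair determines all but an $O(n^22^{-n/2})$ proportion of the labeled DAGs on $n$ nodes. It also determines every connected DAG with a triangle-free skeleton, other than a directed path.*

*Proof.* Let $a_n$ count the labeled DAGs. Adding a sink shows that $a_{j+1}\ge2^ja_j$, so $a_n\ge2^{(m-1)n/2}a_{n-m+1}$ for $2\le m\le n$.

By Lemma 1 below, a strand on $m$ given nodes is specified by their order and a nondecreasing sequence of $m$ neighborhood endpoints. There are at most $m!\,4^m$ choices. The rest of the DAG is specified by contracting the strand to one node. So the proportion of DAGs with a nontrivial strand is at most

$$\sum_{m=2}^n(4n)^m2^{-(m-1)n/2}=O(n^22^{-n/2}).$$

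For the second claim, a node outside a nontrivial strand and adjacent to it would form a triangle. The strand must therefore be all of $V$, and by Lemma 1 a triangle-free strand is a directed path. ∎

### 6.2 Beliefs about interventions

For positive $P$, the distribution after an intervention on $x$ is determined by $P$ and the parents of $x$. By Theorem 1, those parents depend only on the direction of the strand containing $x$ and on which twins of $x$ precede it. Hence:

**Corollary 2.** *Given a faithful pair with $P$ positive, each single-variable intervention has at most $2^{t(G)}$ possible outcome distributions. It has exactly one if the variable lies in no nontrivial strand.*

## 7 Conclusion

Under the two Markov conditions and faithfulness, an agent's probabilities and values leave open only the order of twins and the direction of strands. Of these two ambiguities, only twins make the graph expensive to learn.

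The results have three limitations. We count exact independence queries, and do not bound the data needed to answer them. We treat $P$ and $u$ as separate primitives, so a framework that derives one from the other would need its own argument for faithfulness. Finally, all variables are observed. It remains open what the two conditions identify when common causes and common effects may both be hidden.

---

# Supplementary Material

## A Proof of the identification theorem

Write $N[x]$ for $x$ together with its neighbors in the skeleton. The following lemma is classical (Roberts, 1971; Deng et al., 1996). We prove it in the form we need.

**Lemma 1.** *A connected DAG without unshielded colliders or forks has a unique topological order $b_1,\dots,b_m$. In this order, $b_i\to b_{i+1}$ for all $i<m$, and*

$$b_i\to b_k\ \text{ and }\ i<j<k\quad\Longrightarrow\quad b_i\to b_j\to b_k.\tag{1}$$

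*Consequently, $N[b_i]$ is an interval whose endpoints are nondecreasing in $i$. The acyclic orientations of the skeleton without unshielded colliders or forks are exactly those obtained by possibly reversing the order and permuting nodes with equal sets $N[\cdot]$.*

*Proof.* Consecutive triples on a shortest undirected path are unshielded, so every shortest path is directed. Ancestry is therefore a total order, and consecutive nodes are adjacent.

Suppose $b_i\to b_k$ with $k>i+1$. Then $b_{i+1}$ and $b_k$ share a parent, so they are adjacent. Likewise $b_i$ and $b_{k-1}$ share a child, so they are adjacent. Iterating gives (1), and the statement about intervals follows.

The stated operations clearly preserve the absence of unshielded colliders and forks. Conversely, let $b'_1,\dots,b'_m$ be the order of another such orientation, and put $x=b'_1$. Then $N[x]$ is a clique, and its complement is connected or empty. In the first order, (1) shows that no edge joins a node before the interval $N[x]$ to a node after it. Thus $N[x]$ contains $b_1$ or $b_m$, and after a reversal we may assume it contains $b_1$. Since it is a clique, $N[x]\subseteq N[b_1]$. Monotonicity of the endpoints gives the opposite inclusion. We may therefore exchange $x$ and $b_1$.

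Now suppose the orders agree on an initial segment $I$ of length $i\ge1$. Put $y=b_{i+1}$ and $y'=b'_{i+1}$. Both are adjacent to $b_i$, so monotonicity in the first order gives

$$N[y']\cap I\subseteq N[y]\cap I,\qquad N[y]\setminus I\subseteq N[y']\setminus I.$$

The second order gives the opposite inclusions. So $N[y]=N[y']$, and we may exchange these nodes and continue. ∎

**Proof of Theorem 1.**

*Maximal strands.* Let $M,M'$ be intersecting strands, neither containing the other. Their union is a module. Since $M$ is connected, some $x\in M\setminus M'$ is adjacent to $M\cap M'$. By duality, assume $x$ is a parent of every node of $M'$.

Each node of $M'\setminus M$ is then a child of $x$, hence of every node of $M$. In turn, each node of $M\setminus M'$ is a parent of every node of $M'$. Thus each of the sets $M\setminus M'$, $M\cap M'$, and $M'\setminus M$ has a common parent or common child within a strand that contains it, and so is complete. All edges between these sets are present, so $M\cup M'$ is complete and is a strand. Hence maximal strands are disjoint. They cover $V$ because singletons are strands.

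*Maximal twin sets.* By Lemma 1, the nodes of a maximal strand with a given set $N[\cdot]$ are consecutive, so they form a twin set. Conversely, a twin set lies in a maximal strand, and its members have equal sets $N[\cdot]$. These classes are therefore the maximal twin sets. This proves part 1.

*The operations preserve equivalence.* Give a strand $M$ any acyclic orientation without unshielded colliders or forks. Contracting $M$ yields a copy of an induced subgraph of $G$, so no cycle is created. An unshielded path cannot have exactly one edge inside a module. If both its edges are inside $M$, it remains a chain. If neither is, it is unchanged. By result A, the new DAG is jointly equivalent to $G$.

*There are no other equivalent DAGs.* Let $H\approx G$, and let $M$ be the vertex set of a connected component of the edges on which they disagree. Take such an edge $a-b$ in $M$, and a node $z\notin M$ adjacent to $a$. Edges between $z$ and $M$ have the same direction in both graphs.

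If $z$ were not adjacent to $b$, the path $z-a-b$ would be an unshielded chain in exactly one of the graphs. So $z$ is adjacent to $b$. If $z$ were a parent of one of $a,b$ and a child of the other, one of the graphs would contain a directed triangle. Hence $z$ has the same relation to $a$ and $b$. By connectedness, $M$ is a module.

By result B, every edge of $G[M]$ is reversible, so $G[M]$ contains no unshielded collider. Dually, it contains no unshielded fork. Thus $M$ is a strand. It follows that $H$ differs from $G$ only inside maximal strands, where by result A it has no unshielded colliders or forks. Lemma 1 now gives part 2.

*Counting.* A complete maximal strand is a single twin set. Any other maximal strand contains at least two maximal twin sets, so its two directions order them differently. Distinct orders give distinct DAGs, and the choices in different strands are independent. This proves part 3. ∎

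## B Proof of the learning theorem

### B.1 The partition is always correct

**Lemma 2.** *Every $O_d(a,b\mid Z)$ is child-closed. Dually, every $O_v(a,b\mid Z)$ is parent-closed.*

*Proof.* Let $D$ consist of $Z\cup\{a,b\}$ and its ancestors, and let $w\in O_d(a,b\mid Z)$. By result C, conditioning on a further node of $D$ preserves the separation. Hence $w\notin D$.

Let $w'$ be a child of $w$. Then $w'$ is neither in $D$ nor an ancestor of $w$. The moral graph for $Z\cup\{a,b,w\}$ has a path from $a$ to $b$ that avoids $Z$, and $w'$ is not a vertex of that graph. The same path lies in the larger moral graph for $Z\cup\{a,b,w'\}$. Thus $w'\in O_d(a,b\mid Z)$. ∎

So step 3 keeps all edges between blocks pointing forward.

Step 2 computes the components of $G[B]$. Indeed, adjacent nodes are never separated, and the moral graph of $G[A\cup B]$ has no edge between different components of $G[B]$. So step 2 also keeps all edges pointing forward.

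### B.2 Walks follow the causal order

Call a pair $(x,y)$ *smooth* if $x\to y$ and

$$\mathrm{Pa}(y)\subseteq\mathrm{Pa}(x)\cup\{x\},\qquad \mathrm{Ch}(x)\subseteq\mathrm{Ch}(y)\cup\{y\}.\tag{2}$$

Call it *tight* if both inclusions are equalities.

A sequence $b_1,\dots,b_j$ in a block $B$ is *smooth* if its consecutive pairs are smooth and every set $S_i=A\cup\{b_1,\dots,b_i\}$ is parent-closed. The block is *regular* if some smooth sequence lists all its nodes.

Divide a smooth sequence into maximal *runs* within which consecutive pairs are tight. In a run $b_p,\dots,b_q$,

$$\mathrm{Pa}(b_i)=\mathrm{Pa}(b_p)\cup\{b_p,\dots,b_{i-1}\},\qquad \mathrm{Ch}(b_i)=\{b_{i+1},\dots,b_q\}\cup\mathrm{Ch}(b_q).$$

So every run is a twin set. Say that $\tau$ is *adequate* for $B$ if every twin set contained in $B$ has at most $\tau$ nodes.

**Lemma 3.** *Suppose $\tau$ is adequate for $B$, and let $b_1,\dots,b_j$ be a smooth sequence. The walk from $b_1$ begins by listing all runs except possibly the last, in order, up to permutations within runs. If the sequence lists all of $B$, this holds for the last run too.*

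*Proof.* Permuting a twin set changes no query answer, by Theorem 1. We may therefore assume inductively, after such permutations of $G$, that the walk has listed $b_1,\dots,b_i$, where $i\ge1$.

Suppose $b=b_{i+1}$ belongs to a run that ends at $b_q$, with $q<j$. Put $W_0=\{b_{i+1},\dots,b_q\}$ and $y=b_{q+1}$. We show that the next node listed belongs to $W_0$. Here $S=S_i$ is parent-closed and $R$ is child-closed.

*The walk computes $\Phi=F(b)$ and $\Pi=\mathrm{Pa}(b)$.* By (N2), $\Gamma=\mathrm{Ch}(b_i)\cap B$. Smoothness gives $b\in\Gamma\subseteq F(b)$. By (N2) again, $N_v(x,R)\supseteq F(b)$ for every $x\in\Gamma$, with equality for $x=b$. Hence $\Phi=F(b)$.

By (N1), $S\cap N_d(b,S)=\mathrm{Pa}(b)$. For any other $x\in\Gamma$ and any $z\in\mathrm{Pa}(b)$, the path $z\to b\to x$ is open given $S\setminus\{z\}$. Hence $\Pi=\mathrm{Pa}(b)$.

*The node $b$ is a candidate.* Suppose $b\notin W$, and take $z\in\Pi$ and $x\in\Phi\setminus W$. Either $x=b$, which is adjacent to $z$, or $z\to b\to x$ is open given $(S\setminus\{z\})\cup W$. So $W$ is not a screen. Thus every screen contains $b$, and we have already seen that $N_v(b,R)=\Phi$.

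*Every candidate belongs to $W_0$.* The pair $(b_q,y)$ is smooth but not tight, so one of the inclusions in (2) is strict.

- Suppose the first is strict. All of $W_0$ are parents of $y$, so some $z\in\mathrm{Pa}(b)$ is not a parent of $y$. By (N1), $z\perp_dy\mid(S\setminus\{z\})\cup W_0$. Moreover, $y\in\Phi\setminus W_0$ and $|W_0|\le\tau$. Thus $W_0$ is a screen and contains every candidate.

- Suppose the second is strict. Then some child $c$ of $y$ lies outside $W_0\cup\mathrm{Ch}(b_q)=\Phi$. Every $x\in\Gamma\setminus W_0$ lies in $\mathrm{Ch}(b_q)\subseteq F(y)$. By (N2), $c\in N_v(x,R)$, so $x$ is not a candidate.

This completes the induction. If the sequence lists all of $B$, the nodes that remain at the end all belong to its last run. ∎

### B.3 Every irregular block is split

**Lemma 4.** *If $G[B]$ is connected, $B$ is not regular, and $\tau$ is adequate for $B$, then some probe in step 3 splits $B$.*

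*Proof.* First suppose $G[B]$ has more than one source. Two of its sources $a,b$ have a common descendant $w\in B$. Otherwise the descendant sets of the sources would partition $B$ with no edges between them.

By result C, $a\perp_db\mid A$. On directed paths from $a$ and $b$ to $w$, the two nodes just before $w$ are equal or adjacent in the moral graph. These paths lie in $B$, so $a\not\perp_db\mid A\cup\{w\}$. The probe of $A\cup\{a,b\}$ therefore finds an opening set that contains $w$ but not $a$.

Now suppose $G[B]$ has a single source $b_1$. Extend it to a maximal smooth sequence $b_1,\dots,b_j$, which does not exhaust $B$. Its last run has at most $\tau$ nodes. By Lemma 3, step 3 probes $S_j$.

Let $y$ be a source of $G[B\setminus S_j]$. It has a parent among $b_1,\dots,b_j$, so repeated use of (2) gives $b_j\to y$. The set $S_j\cup\{y\}$ is parent-closed. By maximality, $(b_j,y)$ is not smooth. There are two cases.

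- Some $z\ne b_j$ is a parent of $y$ but not of $b_j$. Then $z\in S_j$, and (N1) gives $z\perp_db_j\mid S_j\setminus\{z,b_j\}$. The opening set contains the common child $y$, but not $b_j$.

- Some $c\ne y$ is a child of $b_j$ but not of $y$. Put $R=V\setminus S_j$. Then $c\in R$, and (N2) gives $y\perp_vc\mid R\setminus\{y,c\}$. The opening set contains the common parent $b_j$, but not $y$.

In either case the probe of $S_j$ splits $B$. ∎

### B.4 The stopping rule

**Lemma 5.** *The members of a twin set contained in $B$ look alike. If $B$ is regular, any set of its nodes that all look alike has size at most $t(G)$.*

*Proof.* Let $T\subseteq B$ be a twin set and $x\in T$. By (N1), $N_d(x,A\cup B)$ consists of $T$, the parents of $T$, the children of $T$ in $B$, and the parents of those children. This set does not depend on $x$. The dual argument applies to $N_v$.

Now let $b_1,\dots,b_m$ be a smooth sequence listing $B$. Iterating (2) gives, for $i<k$,

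$$\mathrm{Pa}(b_k)\subseteq\mathrm{Pa}(b_i)\cup\{b_i,\dots,b_{k-1}\},\qquad \mathrm{Ch}(b_i)\subseteq\mathrm{Ch}(b_k)\cup\{b_{i+1},\dots,b_k\}.\tag{3}$$

Consider two parents of $b_k$, at least one of them in $B$. If the later one is $b_i$, then (3) makes the earlier one a parent of $b_i$. So moralizing $G[A\cup B]$ adds no edge that meets $B$, and $N_d(x,A\cup B)=N[x]\cap(A\cup B)$ for $x\in B$. Dually, $N_v(x,B\cup C)=N[x]\cap(B\cup C)$. Nodes that look alike therefore have equal sets $N[\cdot]$.

Let $b_i$ and $b_k$, with $i<k$, be the first and last members of a set of such nodes. Put $J=\{b_i,\dots,b_k\}$. Then $b_i\to b_k$, $\mathrm{Pa}(b_i)\subseteq\mathrm{Pa}(b_k)$, and $\mathrm{Ch}(b_k)\subseteq\mathrm{Ch}(b_i)$. By (3), every member of $J$ has parents $\mathrm{Pa}(b_i)$ outside $J$ and children $\mathrm{Ch}(b_k)$ outside $J$. So $J$ is a module.

Since $b_i\to b_k$, the first inclusion in (3) makes $b_i$ a parent of every other member of $J$. The second then makes $J$ complete. Thus $J$ is a twin set, and $|J|\le t(G)$. ∎

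### B.5 Proof of Theorem 2

*Termination.* Suppose step 4 is reached with $\tau=t(G)$. This budget is adequate for every block, so every block is regular by Lemma 4. By Lemma 5, the algorithm proceeds to step 5. Thus $\tau$ never exceeds $t(G)$. There are fewer than $n$ splits, so step 3 is executed at most $2n$ times.

*Complexity.* One execution of step 3 computes at most $n$ walks. Each has at most $n$ steps, and each step takes $O(n^{\tau+2})$ queries. It also makes $O(n^{\tau+2})$ probes of $O(n^3)$ queries each. The other steps take $O(n^3)$ queries per execution. The total is $O(n^{t(G)+6})$, and the computation adds only a polynomial factor.

*Correctness.* When step 5 is reached, the first part of Lemma 5 shows that $\tau$ is adequate for every block. So every block is regular by Lemma 4. By Lemma 3, we can choose one walk per block so that their concatenation is a topological order of a DAG obtained from $G$ by permuting twins. By (N1) and (N2), its total cost is $2|E|$. The cost of a block does not depend on the orders of the other blocks. Hence the order selected in step 5 has total cost at most $2|E|$.

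In any order, each edge of $G$ contributes two to the total cost, since adjacent nodes are never separated in either sense. So no nonadjacent pair contributes to the cost of the selected order. The output $H$ therefore has the skeleton of $G$. Moreover, whenever $a$ precedes $b$ and they are nonadjacent,

$$a\perp_db\mid\mathrm{pred}(b)\setminus\{a\},\qquad a\perp_vb\mid\mathrm{succ}(a)\setminus\{b\}.$$

Let $a-c-b$ be unshielded. By the first separation, it is a collider in $G$ iff $c$ follows $b$, that is, iff it is a collider in $H$. By the second, it is a fork in $G$ iff $c$ precedes $a$, that is, iff it is a fork in $H$. Result A gives $H\approx G$. ∎

## C Proof of the lower bounds

In this appendix, every node counts as a descendant of itself.

**Lemma 6.** *Suppose $\mathrm{Pa}(b)=\mathrm{Pa}(a)\cup\{a\}$. Let $D$ be the set of descendants of $a$ other than $a$ and $b$. Suppose every node of $D$ is a descendant of a common child of $a$ and $b$. If deleting $a\to b$ changes the answer to the query $X\perp_dY\mid Z$, then one of $a,b$ is in $X$ and the other in $Y$, $\mathrm{Pa}(a)\subseteq Z$, and $X\cup Y\cup Z$ is disjoint from $D$.*

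*Proof.* Put $S=X\cup Y\cup Z$ and compare the two moral graphs in result C.

If $S$ meets $D$, both graphs contain a common child of $a$ and $b$, and they coincide. Suppose then that $S$ is disjoint from $D$.

- If $b\notin S$, the graphs again coincide.
- If $b\in S$ and $a\notin S$, they differ only in the vertex $a$. Its neighbors $\mathrm{Pa}(a)\cup\{b\}$ already form a clique, so separation is unaffected.
- If $a,b\in S$, they differ only in the edge $a-b$. A shortest path from $X$ to $Y$ avoiding $Z$ has no interior vertex in $S$. So this edge matters only if it joins $X$ to $Y$. In that case, separation after its deletion requires $\mathrm{Pa}(a)\subseteq Z$. ∎

**Proof of Theorem 3.**

*Part 1.* Form $t$ layers of one node, then $(n-2t)/2$ layers of two nonadjacent nodes, then $t$ layers of one node. Draw all edges from earlier to later layers. The first $t$ nodes form a maximal twin set, as do the last $t$, and no other node has a twin. So $t(G)=t$.

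A separation must be between the two nodes of one layer. Its conditioning set must be exactly the earlier layers for $\perp_d$, and exactly the later layers for $\perp_v$. Thus, for each kind of query and each size, at most one conditioning set can work, and its size lies between $t$ and $n-t$. Under a uniformly random relabeling, a fixed query therefore finds a separation with probability at most $1/\binom nt$.

Consider the first $\binom nt-1$ queries the algorithm makes on a complete DAG, or all of them if it makes fewer. By the union bound, some relabeling of $G$ gives the same answers to all these queries. That relabeling is not equivalent to a complete DAG. So on it, the algorithm must make at least $\binom nt$ queries.

*Part 2.* Let $T$ be a twin set of size $t$. For each pair $\{a,b\}\subseteq T$ and each $W\subseteq T\setminus\{a,b\}$, reorder $T$ so that $W$ comes first, followed by $a$, $b$, and the rest. This changes no answer. Now delete $a\to b$, which gives a DAG with a different skeleton.

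By Lemma 6 and its dual, a query distinguishes this DAG from $G$ only if $T\cap(X\cup Y)=\{a,b\}$. In addition, a probability query must have $T\cap Z=W$, and a value query must have $T\cap Z=T\setminus(W\cup\{a,b\})$. Each query therefore excludes at most one of these $\binom t2 2^{t-2}$ alternatives. The algorithm must exclude them all.

*Part 3.* The sets $N[i]=[i-k,i+k]\cap[1,n]$ are distinct, so $t(G)=1$.

The set $T=\{1,\dots,k+1\}$ is complete and parent-closed. For each $W\subseteq T\setminus\{2,3\}$, reorder $T$ as $W$, $2$, $3$, and the rest. The graph remains acyclic and every parent set remains a clique. By result A, the $d$-separations are unchanged.

Now delete $2\to3$. Lemma 6 applies, because the later nodes of $T$ are common children of $2$ and $3$, and all nodes outside $T$ descend from the common child $k+2$. So a probability query detects the deletion only if $T\cap Z=W$. There are $2^{k-1}$ choices of $W$, and each must be excluded. Since $G$ is isomorphic to $G^{\mathrm{Rev}}$, the same bound holds for value queries. ∎
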